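# The Limit Value of Variability Sensitive Decision Processes and Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker is paid, after $n$ epochs, a continuous function of the realized state-action frequencies. The time-average variability of the stream of rewards is such a function. We prove that the optimal expected payoff converges as $n\to\infty$ in every finite partially observed Markov decision process (POMDP) and in every finite zero-sum stochastic game. No recurrence or convexity condition is imposed. The limit is given by a recursion that involves only limit values of additive problems, and convergence extends to continuous functionals of the whole frequency path. For stochastic games with Lipschitz payoffs the rate is polynomial. Finally, the limit equals the optimal expected time-average variability of Baykal-Gürsoy and Ross in all finite POMDPs if and only if the variability is convex in the distribution of the rewards. In that case, which includes the variance penalty, deterministic finite-memory policies are $\epsilon$-optimal.

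## 1. Introduction

We study sequential decision problems with finitely many states and actions, in which a stream of rewards $R_1,R_2,\dots$ is judged by its variability as well as by its average $\bar R_n$. Given a continuous *variability function* $h$, the performance over $n$ epochs is

$$
J_n=\frac1n\sum_{t=1}^n h(R_t,\bar R_n).
$$

The choice $h(x,y)=x-\lambda(x-y)^2$ penalizes the variance of the stream. Baykal-Gürsoy and Ross [2] introduced the *expected time-average variability*

$$
\nu(\mathbf u)=E_{\mathbf u}\Big[\liminf_{n\to\infty}J_n\Big].
$$

For a fully observed Markov decision process (MDP) they constructed $\epsilon$-optimal stationary policies. They split the state space into strongly communicating classes and then solved an intermediate MDP with additive rewards.

A long-run criterion usually stands in for a long finite horizon. This raises two questions. Does the optimal value of $E[J_n]$ converge? If so, is the limit $\nu=\sup_{\mathbf u}\nu(\mathbf u)$? The questions are hardest when the state is hidden or an adversary is present, since the decomposition of [2] is then unavailable.

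For additive payoffs, convergence is classical. It was proved by Bewley and Kohlberg [3] for stochastic games and by Rosenberg, Solan and Vieille [13] for POMDPs. The POMDP theory has since been extended to general weighted averages [12], to pathwise averages [15], and to finite-memory policies [6]. All of these results concern averages of one-period rewards.

For nonlinear payoffs, the results known to us restrict the dynamics. Vieille [16] treated games with a single state, and thereby settled Blackwell's question [4] on weak approachability. Altman and Gaitsgory [1] studied games driven by a fast controlled chain under ergodicity assumptions. Mannor and Tsitsiklis [10] described the empirical frequencies of weakly communicating MDPs. Flesch, Laraki and Perchet [8] considered convex targets, mainly for the expected payoff, in a class of absorbing games. Nonlinear functions of realized frequencies also arise in reinforcement learning [11], [14].

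In this paper we prove convergence for every continuous function of the frequencies, in all finite POMDPs and all finite stochastic games. This is a common extension of the convergence theorems in [3], [13] and [16]. Both cases follow from one principle: if the players have the same information, and a suitable family of additive problems has limit values, then so do all the nonlinear problems.

In §2 we describe the model. In §3 we state the condition on additive problems and verify it in the two cases by known arguments. In §4 we construct an intermediate problem that does not depend on $n$, and compare it with the $n$-epoch problem. This is the main step. In §5 we deduce the convergence theorems. In §6 we determine, for a single decision maker, exactly which variability functions make the limit equal to $\nu$ in every model. Some open problems are listed in §7.

## 2. Preliminaries

A *model* consists of finite sets $\mathscr S,\mathscr A,\mathscr B,\mathscr O$, a law of motion $p(x',o\mid x,a,b)$, and a distribution $\pi$ for the initial state $X_1$. At epoch $t$ the decision maker chooses $A_t\in\mathscr A$ and an opponent simultaneously chooses $B_t\in\mathscr B$. The next state and a signal, $(X_{t+1},O_t)$, are drawn from $p(\cdot\mid X_t,A_t,B_t)$. Both players observe only the public history

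$$
H_t=(A_s,B_s,O_s)_{s<t}.
$$

A policy assigns a distribution over the player's actions to each public history.

The model is a *POMDP* if $\mathscr B$ has one element. It is a *stochastic game* if $O_t=(X_t,X_{t+1})$ and the initial state is given. It is an *MDP* if both hold.

We write $\operatorname{val}$ for the value of a game in which the decision maker maximizes and the opponent minimizes. Every game below has a value, because truncation approximates its expected payoff, uniformly in the policies, by that of a finite game with perfect recall. An inequality between expected payoffs that holds for all pairs of policies passes to the values.

Let $d=|\mathscr S||\mathscr A||\mathscr B|$, and let $e_t\in\mathbb R^d$ be the unit vector indexed by $(X_t,A_t,B_t)$. The vector of frequencies is $Z_n=n^{-1}\sum_{t\le n}e_t$. For a continuous function $g$ on the simplex, put

$$
v_n(g)=\operatorname{val}E[g(Z_n)].
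$$

If $R_t=r\cdot e_t$, then $J_n=g_h(Z_n)$, where

$$
g_h(z)=\sum_{i=1}^d h(r_i,r\cdot z)\,z_i .
$$

The players need not observe the rewards or $Z_n$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, and $\mathscr L$ for the law of a random variable. The set of distributions on a finite set $F$ is denoted $\mathscr P(F)$ and carries the $\ell^1$ distance.

A *label* is a hidden random variable $\theta$ with values in a finite set $\Theta$. It is drawn together with $X_1$ from a prior $Q\in\mathscr P(\mathscr S\times\Theta)$, never changes, and has no effect on the motion. Let $Q_t=\mathscr L(X_t,\theta\mid H_t)$. For each public history $\eta$,

$$
\Pr\big(H_t=\eta,\ (X_t,\theta)=\cdot\,\big)=\tau(\eta)\,QM_\eta. \tag{1}
$$

Here $\tau(\eta)$ is the product of the action probabilities along $\eta$. The matrix $M_\eta$ is the product of the matrices $p(\cdot,o\mid\cdot,a,b)$ along $\eta$, acting on the state coordinate. For each $t$, the matrix $\sum_\eta\tau(\eta)M_\eta$ is stochastic.

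The factor $\tau(\eta)$ cancels in Bayes' rule. Hence $Q_t$ is a function of $Q$ and $H_t$ that does not depend on the policies. The same is true of the conditional law of the entire hidden past.

## 3. Additive criteria

Fix a label set $\Theta$, a reward $c(x,\theta,a,b)$, and a Lipschitz function $\varphi$ on $\mathscr P(\mathscr S\times\Theta)$. Write $c_t=c(X_t,\theta,A_t,B_t)$. For $0<\beta<1$ define

$$
\Lambda_\beta[c,\varphi](Q)=\operatorname{val}E\sum_{t\ge1}\beta(1-\beta)^{t-1}\big(c_t+\varphi(Q_{t+1})\big).
$$

If $N$ is independent of the play and $\Pr(N=t)=\beta(1-\beta)^{t-1}$, then

$$
\Lambda_\beta[c,\varphi](Q)=\operatorname{val}E\Big[\beta\sum_{t\le N}c_t+\varphi(Q_{N+1})\Big]. \tag{2}
$$

Call the model *regular* if

$$
\Lambda[c,\varphi](Q)=\lim_{\beta\downarrow0}\Lambda_\beta[c,\varphi](Q)
$$

exists for all $\Theta,c,\varphi$ and $Q$. The limit may depend on $Q$, so this is not an ergodicity condition.

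**LEMMA 1.** *The functions $\Lambda_\beta[c,\varphi]$ have a Lipschitz constant independent of $\beta$. In a regular model they therefore converge uniformly, and the limit is Lipschitz.*

PROOF. Extend $\varphi$ to nonnegative vectors by $\bar\varphi(sQ)=s\varphi(Q)$, $s\ge0$. The extension has Lipschitz constant at most $K=\|\varphi\|+2\operatorname{Lip}(\varphi)$. For fixed policies, (1) gives

$$
E\varphi(Q_t)=\sum_\eta\tau(\eta)\bar\varphi(QM_\eta).
$$

This is $K$-Lipschitz in $Q$, since the $M_\eta$ are nonnegative and $\sum_\eta\tau(\eta)M_\eta$ is stochastic. Also $Ec_t$ is $\|c\|$-Lipschitz in $Q$. Now sum over $t$ and take values. □

The next proposition is a form of the Bewley–Kohlberg theorem [3].

**PROPOSITION 1.** *Every stochastic game is regular. Moreover, there are $C<\infty$ and $\gamma\in(0,1]$, depending only on the law of motion, such that for all $\Theta,c,\varphi$,*

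$$
\|\Lambda_\beta[c,\varphi]-\Lambda[c,\varphi]\|\le C(\|c\|+\|\varphi\|)\beta^\gamma. \tag{3}
$$

PROOF. Let $F_\beta(r,x)$ be the ordinary normalized discounted value with reward $r$ and initial state $x$. By Shapley's equation it is a semialgebraic function of $(\beta,r)$, and it has a limit $F_0(r,x)$ [3]. It is positively homogeneous and 1-Lipschitz in $r$. Thus

$$
\max_x\ \sup_{\|r\|\le1}|F_\beta(r,x)-F_0(r,x)|
$$

tends to zero. Being semialgebraic in $\beta$, it is at most $C_0\beta^\gamma$ for some $C_0$ and some $\gamma\in(0,1]$.

Now take any prior $Q$. The first signal reveals $X_1$. For $t\ge2$ we have $Q_t=1_{X_t}\otimes q$, where $1_x$ is the point mass at $x$ and $q=\mathscr L(\theta\mid X_1)$. From epoch 2 onward the players therefore face an ordinary stochastic game, with a reward $r_q$ satisfying $\|r_q\|\le\|c\|+\|\varphi\|$. Consequently $\Lambda_\beta[c,\varphi](Q)$ is within $(\|c\|+\|\varphi\|)(2\beta+C_0\beta^\gamma)$ of the value of the matrix game with entries $E[F_0(r_q,X_2)\mid A_1=a,B_1=b]$. □

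The following result is contained in the work of Renault and Venel [12]. We include a short proof along their lines.

**PROPOSITION 2.** *Every POMDP is regular.*

PROOF. For prior $Q$ and first action $a$, put $f(Q,a)=E[c_1+\varphi(Q_2)]$ and $T\chi(Q,a)=E\chi(Q_2)$. By (1), $f$ is continuous, and $T\chi$ is continuous whenever $\chi$ is. The optimality equation gives

$$
\Lambda_\beta(Q)\ge\beta f(Q,a)+(1-\beta)T\Lambda_\beta(Q,a). \tag{4}
$$

By Lemma 1 it suffices to show that any two uniform limit points $L,L'$ of $\Lambda_\beta$ as $\beta\downarrow 0$ satisfy $L\le L'$. From (4) we have $L'\ge TL'$.

Fix $Q$, and let $\mu_\beta=\sum_t\beta(1-\beta)^{t-1}\mathscr L(Q_t,A_t)$ under a $\beta$-optimal policy. Then

$$
\int f\,d\mu_\beta=\Lambda_\beta(Q),\qquad \int L'\,d\mu_\beta\le L'(Q),\qquad \Big|\int(T\chi-\chi)\,d\mu_\beta\Big|\le2\beta\|\chi\|.
$$

Let $\mu$ be a weak limit point of $\mu_\beta$ along the sequence defining $L$. Then $\int T\chi\,d\mu=\int\chi\,d\mu$ for all continuous $\chi$. Integrating (4) gives $\int f\,d\mu\le\int\Lambda_\beta\,d\mu$ for every $\beta$. Hence

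$$
L(Q)=\int f\,d\mu\le\int L'\,d\mu\le L'(Q).\qquad\square
$$

## 4. The intermediate problem

Throughout this section the model is regular, and $g:\mathbb R^d\to[-1,1]$ is 1-Lipschitz. We fix an integer $m\ge1$ and divide the play into $m$ phases.

The construction can be read as a market. In each phase the opponent sets a hidden price vector. The decision maker sells the frequencies that she generates at this price. At the end of the phase she buys any increment she likes at the same price, plus a small quadratic surcharge. The function $g$ is applied to her total purchases. Within a phase her problem is additive, so it has a limit value. We shall show that the opportunity to trade changes the overall value very little.

Three devices are borrowed. Replacing a fixed horizon by a sum of memoryless phases is familiar from option pricing [5]. Choosing a direction from the gap between two trajectories is the idea behind approachability [4] and extremal aiming [9]. The smooth penalty in Lemma 4 is a form of doubling of variables [7].

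We first discretize, so that all labels are finite. For $|z|\le m$, obtain $\rho(z)$ by rounding each coordinate of $z$ toward zero to a multiple of $1/(md)$. For $|z|>m$ put $\rho(z)=0$. The range $\mathscr D$ of $\rho$ is finite, and

$$
|\rho(z)|\le|z|,\qquad |\rho(z)-z|\le\frac{1+|z|^2}{m}. \tag{5}
$$

For $|z|\le1$ the rounding error is at most $1/m$. Define

$$
\Xi=\{\xi\in\mathscr D:|\xi|\le1\},\qquad \mathscr Y_j=\{(\delta_1+\dots+\delta_j)/m:\ \delta_i\in\mathscr D\},
$$

with $\mathscr Y_0=\{0\}$. In phase $j$ the label is $(Y,\xi)\in\mathscr Y_{j-1}\times\Xi$. The reward from sales and the cost of a purchase are

$$
c_t=\frac{\xi\cdot e_t}{m},\qquad k(\xi,\delta)=\frac{\xi\cdot\delta}{m}+\frac{|\delta|^2}{m^{3/2}}.
$$

We define functions $W_j$ on $\mathscr P(\mathscr S\times\mathscr Y_j)$ by backward recursion. Put $W_m(P)=E_P\,g(Y)$. For $j=m,\dots,1$ put

$$
\varphi_j(Q)=\max\Big\{W_j\big(\mathscr L(X,Y+\delta/m)\big)-Ek(\xi,\delta)\Big\}, \tag{6}
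$$

$$
W_{j-1}(P)=\min\ \Lambda[c,\varphi_j]\big(\mathscr L(X,Y,\xi)\big). \tag{7}
$$

In (6), $(X,Y,\xi)$ has law $Q$, and the maximum is over all conditional distributions of $\delta\in\mathscr D$ given $(X,Y,\xi)$. In (7), $(X,Y)$ has law $P$, and the minimum is over all conditional distributions of $\xi\in\Xi$ given $(X,Y)$.

Each extremum is taken over a compact set of conditional distributions. For a fixed member of this set, the resulting joint law is a 1-Lipschitz function of the given law. By induction and Lemma 1, the extrema are attained and all the $\varphi_j$ and $W_j$ are Lipschitz. The *value of the intermediate problem* is

$$
w_m(g)=W_0(\pi\otimes1_0).
$$

Choosing $\xi=0$ in (7) shows that $W_{j-1}\le\sup W_j$. Choosing $\delta=0$ in (6) shows that $\varphi_j\ge\inf W_j$, and hence $W_{j-1}\ge\inf W_j-1/m$. Thus $-2\le W_j\le1$. Since $k\ge-1/4$, we obtain

$$
\|c\|+\|\varphi_j\|\le3. \tag{8}
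$$

### 4.1. A random horizon

Let $n>m$ and $\beta=m/n$. Consider the original model, played for $m$ phases whose lengths $N_1,\dots,N_m$ are independent copies of $N$. The end of a phase is announced to both players when it occurs. Let $S_j$ be $\beta$ times the sum of the $e_t$ in phase $j$. We have $|S_j|\le\beta N_j$ and $E(\beta N_j)^2\le2$. By (5), under all policies,

$$
E|\rho(S_j)|^2\le2,\qquad E|\rho(S_j)-S_j|\le3/m. \tag{9}
$$

For $P\in\mathscr P(\mathscr S\times\mathscr Y_j)$, let $V_j(P)$ be the value of the following game. The initial state and a label $Y$ have law $P$, phases $j+1,\dots,m$ are played, and the payoff is

$$
g\Big(Y+\frac1m\sum_{i>j}\rho(S_i)\Big).
$$

In particular $V_m=W_m$.

When we consider a single phase, we number its epochs from 1, and write $S=\beta\sum_{t\le N}e_t$ and $\mathscr G=\sigma(N,H_{N+1})$. Then

$$
V_{j-1}(P)=\operatorname{val}E\Big[V_j\big(\mathscr L(X_{N+1},Y+\rho(S)/m\mid\mathscr G)\big)\Big]. \tag{10}
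$$

Indeed, the conditional law in (10) does not depend on the policies, is known to both players, and determines the remaining game. Either player can follow a nearly optimal policy for (10) by a nearly optimal continuation at each of the countably many public outcomes of the phase.

**LEMMA 2.** $\ |v_n(g)-V_0(\pi\otimes1_0)|\le4/\sqrt m$.

PROOF. The total length $T=\sum_jN_j$ has mean $n$ and variance at most $n^2/m$. Let play continue to epoch $n$ if $T<n$. Since $m^{-1}\sum_jS_j=n^{-1}\sum_{t\le T}e_t$, (9) gives, under all policies,

$$
E\Big|\frac1m\sum_j\rho(S_j)-Z_n\Big|\le\frac3m+\frac{E|T-n|}{n}\le\frac4{\sqrt m}.
$$

The game with announcements and payoff $g(Z_n)$ has value $v_n(g)$. To see this, note that either player can ignore the announcements. The other player's use of them is then only an independent randomization. □

### 4.2. Comparison of the two problems

Put

$$
\omega_m(\beta)=\max_j\|\Lambda_\beta[c,\varphi_j]-\Lambda[c,\varphi_j]\|,\qquad \alpha=\omega_m(\beta)+6m^{-3/2}.
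$$

The functions $\varphi_j$ do not depend on $\beta$. By Lemma 1, $\omega_m(\beta)\to0$ as $\beta\downarrow0$ with $m$ fixed. Also $\beta\sum_{t\le N}c_t=\xi\cdot S/m$, so (9) gives

$$
E\Big|\beta\sum_{t\le N}c_t-\frac{\xi\cdot\rho(S)}m\Big|\le\frac3{m^2}. \tag{11}
$$

The first comparison holds because the decision maker can buy back what she sold.

**LEMMA 3.** $\ V_j\le W_j+(m-j)\alpha$ *for* $j=0,\dots,m$.

PROOF. There is equality for $j=m$. Assume the claim for $j$. Fix $P\in\mathscr P(\mathscr S\times\mathscr Y_{j-1})$, and let $Q=\mathscr L(X,Y,\xi)$ attain the minimum in (7). Play one phase from $Q$ under any pair of policies.

Conditionally on $\mathscr G$, the triple $(X_{N+1},Y,\xi)$ has law $Q_{N+1}$, and the conditional distribution of $\delta=\rho(S)$ given this triple is admissible in (6). Therefore

$$
W_j\big(\mathscr L(X_{N+1},Y+\rho(S)/m\mid\mathscr G)\big)\le\varphi_j(Q_{N+1})+E[k(\xi,\rho(S))\mid\mathscr G].
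$$

By the induction hypothesis, (9) and (11), the expected payoff in (10) is at most

$$
E\Big[\beta\sum_{t\le N}c_t+\varphi_j(Q_{N+1})\Big]+5m^{-3/2}+(m-j)\alpha .
$$

Take values and use (2). Since $\Lambda_\beta[c,\varphi_j](Q)\le W_{j-1}(P)+\omega_m(\beta)$, the claim for $j-1$ follows. □

For the reverse comparison we follow two totals at once: the amount $Y$ purchased and the amount $Y'$ actually generated. The opponent sets the price in the direction of their difference. Define

$$
\psi(z)=\sqrt{4/m+|z|^2}.
$$

**LEMMA 4.** *For $j=0,\dots,m$ and every random triple $(X,Y,Y')$ with values in $\mathscr S\times\mathscr Y_j\times\mathscr Y_j$,*

$$
W_j(\mathscr L(X,Y))\le V_j(\mathscr L(X,Y'))+E\psi(Y-Y')+(m-j)\alpha .
$$

PROOF. We have $|\nabla\psi|\le1$, and the Hessian of $\psi$ is at most $\sqrt m/2$ times the identity. Let $\xi=\rho(\nabla\psi(z))\in\Xi$. Then, for all $\delta,\delta'$,

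$$
\psi\Big(z+\frac{\delta-\delta'}m\Big)\le\psi(z)+k(\xi,\delta)-\frac{\xi\cdot\delta'}m+\frac{1+|\delta'|^2}{m^{3/2}}. \tag{12}
$$

Indeed, the second-order Taylor remainder is at most $(|\delta|^2+|\delta'|^2)/(2m^{3/2})$. Replacing $\nabla\psi(z)$ by $\xi$ costs at most

$$
\frac{|\delta|+|\delta'|}{m^2}\le\frac{2+|\delta|^2+|\delta'|^2}{2m^{3/2}}.
$$

Adding these two bounds gives (12).

The lemma holds for $j=m$, since $g(y)-g(y')\le\psi(y-y')$. Assume it for $j$, and take a triple $(X,Y,Y')$ at level $j-1$. Put

$$
\xi=\rho\big(\nabla\psi(Y-Y')\big),\qquad Q=\mathscr L(X,Y,\xi).
$$

Play one phase with initial state $X$ and label $(Y,Y')$, under any pair of policies. Let $\delta'=\rho(S)$. The conditional law of $(X_{N+1},Y,\xi)$ given $\mathscr G$ is the posterior $Q_{N+1}$ that corresponds to the prior $Q$.

On each atom of $\mathscr G$, select a conditional distribution that attains the maximum in (6) at $Q_{N+1}$. Use it, with fresh randomness, to draw $\delta$ given $(X_{N+1},Y,\xi)$. Then

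$$
\varphi_j(Q_{N+1})=W_j\big(\mathscr L(X_{N+1},Y+\delta/m\mid\mathscr G)\big)-E[k(\xi,\delta)\mid\mathscr G].
$$

Apply the induction hypothesis to the conditional law of

$$
(X_{N+1},\ Y+\delta/m,\ Y'+\delta'/m)
$$

given $\mathscr G$, and then apply (12) with $z=Y-Y'$. The terms $k(\xi,\delta)$ cancel, leaving

$$
\begin{aligned}
\varphi_j(Q_{N+1})\le{}&V_j\big(\mathscr L(X_{N+1},Y'+\delta'/m\mid\mathscr G)\big)+(m-j)\alpha\\
&+E\Big[\psi(Y-Y')-\frac{\xi\cdot\delta'}m+\frac{1+|\delta'|^2}{m^{3/2}}\ \Big|\ \mathscr G\Big].
\end{aligned}
$$

Taking expectations and using (9) and (11), we get

$$
\begin{aligned}
E\Big[\beta\sum_{t\le N}c_t+\varphi_j(Q_{N+1})\Big]\le{}&E\Big[V_j\big(\mathscr L(X_{N+1},Y'+\rho(S)/m\mid\mathscr G)\big)\Big]\\
&+E\psi(Y-Y')+6m^{-3/2}+(m-j)\alpha .
\end{aligned}
$$

This holds for all pairs of policies, and $E\psi(Y-Y')$ does not depend on them. By (2) and (10),

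$$
\Lambda_\beta[c,\varphi_j](Q)\le V_{j-1}(\mathscr L(X,Y'))+E\psi(Y-Y')+6m^{-3/2}+(m-j)\alpha .
$$

Finally, (7) gives $W_{j-1}(\mathscr L(X,Y))\le\Lambda_\beta[c,\varphi_j](Q)+\omega_m(\beta)$. This completes the induction. □

## 5. The limit value

We can now prove the main theorem.

**THEOREM 1.** *In every regular model, and in particular in every POMDP and every stochastic game, the limit*

$$
v(g)=\lim_{n\to\infty}v_n(g)
$$

*exists for every continuous $g$. If $g:\mathbb R^d\to[-1,1]$ is 1-Lipschitz, then*

$$
|v(g)-w_m(g)|\le12/\sqrt m\qquad\text{for all } m.
$$

*For such $g$ in a stochastic game, $|v_n(g)-v(g)|=O(n^{-\gamma/(3+2\gamma)})$, with $\gamma$ as in Proposition 1.*

PROOF. First let $g$ be as in §4. Apply Lemmas 3 and 4 with $j=0$ and $Y=Y'=0$, noting that $\psi(0)=2/\sqrt m$. Together with Lemma 2 they give

$$
|v_n(g)-w_m(g)|\le\frac{12}{\sqrt m}+m\,\omega_m(m/n),\qquad n>m. \tag{13}
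$$

Let $n\to\infty$ with $m$ fixed. All limit points of $v_n(g)$ lie within $12/\sqrt m$ of $w_m(g)$. Since $m$ is arbitrary, the sequence converges, and the first estimate follows.

Every continuous function on the simplex is a uniform limit of positive multiples of such functions $g$. The map $g\mapsto v_n(g)$ is positively homogeneous and 1-Lipschitz for the supremum norm. Convergence therefore holds for all continuous $g$.

In a stochastic game, (3), (8) and (13) yield

$$
|v_n(g)-v(g)|\le24m^{-1/2}+3Cm(m/n)^\gamma .
$$

Take $m=\lfloor n^{2\gamma/(3+2\gamma)}\rfloor$. □

Some hypothesis on the model is necessary. Ziliotto [17] constructed a two-player game with hidden states and public signals in which $v_n(g)$ fails to converge for a linear $g$.

Theorem 1 gives a version of Vieille's dichotomy [16] for stochastic games with vector rewards. Let $-g$ be the distance from the realized average reward to a given nonempty target set. If $v(g)=0$, the decision maker can drive the expected distance to zero with policies that depend on the horizon. Otherwise the opponent can keep the expected distance above a positive constant for all sufficiently large horizons.

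### 5.1. Sample paths and their distributions

Some notions of variability, such as the largest drawdown of the cumulative reward divided by $n$, depend on the order of the rewards. Let $\zeta_n:[0,1]\to\mathbb R^d$ be the linear interpolation of

$$
\zeta_n(t/n)=\frac1n\sum_{s\le t}e_s .
$$

It belongs to the set $\mathscr K$ of 1-Lipschitz paths starting at zero, which is compact in the uniform distance. For a function $G$ on $\mathscr K$, write $v_n(G)=\operatorname{val}E[G(\zeta_n)]$.

**THEOREM 2.** *In every regular model, $v_n(G)$ converges for every continuous $G:\mathscr K\to\mathbb R$.*

PROOF. A path in $\mathscr K$ is within $2/l$ of its linear interpolation at the points $i/l$. By uniform approximation and scaling, we may assume that $G$ is a 1-Lipschitz function $g:\mathbb R^{ld}\to[-1,1]$ of the $l$ increments $\zeta(i/l)-\zeta((i-1)/l)$.

Let $m$ be a multiple of $l$, and carry out the construction of §4 in $\mathbb R^{ld}$. In phase $j$, place $e_t$ in block $\lceil jl/m\rceil$ and put zeros in the other blocks. The reward $c$ now depends on $j$. Lemmas 3 and 4 treat one phase at a time, so their proofs are unchanged.

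In Lemma 2, the division point $in/l$ is replaced by $N_1+\dots+N_{im/l}$. The expected distance between the two is at most $n/\sqrt m$, and each division point affects at most two increments. The bound of that lemma becomes $(2l+3)/\sqrt m$. Hence (13) holds with $2l+11$ in place of 12, and convergence follows as before. □

For a single decision maker we obtain convergence of the whole set of attainable distributions. Let $\mathscr M_n$ be the set of laws of $\zeta_n$ under all policies. Equip laws on $\mathscr K$ with the Kantorovich distance.

**COROLLARY 1.** *In every POMDP the sets $\mathscr M_n$ converge in the Hausdorff distance.*

PROOF. By Kuhn's theorem, $\mathscr M_n$ is the convex hull of the finitely many laws generated by deterministic policies. Let $\mathscr F$ be the compact convex set of 1-Lipschitz functions on $\mathscr K$ that vanish at the zero path. By the minimax theorem, the distance from $\mu\in\mathscr M_n$ to $\mathscr M_{n'}$ is

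$$
\max_{G\in\mathscr F}\Big[\int G\,d\mu-v_{n'}(G)\Big]\le\max_{G\in\mathscr F}|v_n(G)-v_{n'}(G)|.
$$

The maps $v_n$ are 1-Lipschitz on $\mathscr F$ and converge pointwise, hence uniformly. Thus $(\mathscr M_n)$ is a Cauchy sequence of compact subsets of a compact metric space. □

In a POMDP, optimal values therefore converge for every criterion that is continuous in the law of $\zeta_n$. Examples are the conditional value at risk of $J_n$, and $g_h(EZ_n)$. The latter is the finite-horizon form of the time-average expected variability of [2].

## 6. Finite and infinite horizons

In this section there is no opponent. Write $v=v(g_h)$. By Fatou's lemma, $\nu\le v$. The inequality can be strict, even for a penalty on absolute deviations.

For a finitely supported distribution $\mu$ on $\mathbb R$ with mean $\bar\mu$, define

$$
\Gamma_h(\mu)=\int h(x,\bar\mu)\,d\mu(x).
$$

Thus $J_n$ is the value of $\Gamma_h$ at the empirical distribution of the rewards.

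**EXAMPLE 1.** Take finitely supported distributions $\mu_0,\mu_1,\mu_2$ and $q\in[0,1]$. Consider an MDP whose state consists of a regime $i\in\{0,1,2\}$ and the current reward. In regime $i$ the rewards are drawn independently from $\mu_i$. The process starts in regime 0, which the decision maker may leave at any epoch. She then moves permanently to regime 1 with probability $q$, and to regime 2 otherwise. By the strong law of large numbers,

$$
\nu=\max\{\Gamma_h(\mu_0),\ q\Gamma_h(\mu_1)+(1-q)\Gamma_h(\mu_2)\}.
$$

Leaving at epoch $\lfloor n/2\rfloor$ shows that

$$
v\ge q\,\Gamma_h\Big(\frac{\mu_0+\mu_1}2\Big)+(1-q)\,\Gamma_h\Big(\frac{\mu_0+\mu_2}2\Big).
$$

For instance, let $h(x,y)=x-4|x-y|$ and $q=1$. Let $\mu_0$ put mass $1/4$ at $-7$ and $3/4$ at $1$, and let $\mu_1$ be its reflection about zero. Then $\nu=\max\{-13,-11\}=-11$, whereas $v\ge-10$. □

By a *finite-memory policy* we mean one implemented by a deterministic finite automaton that reads the signals. Under such a policy the state and the memory form a finite Markov chain. Hence $Z_n$ converges almost surely, and $E_{\mathbf u}J_n\to\nu(\mathbf u)$.

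We shall use the following theorem of Chatterjee, Saona and Ziliotto [6]: *in every finite POMDP, for every initial distribution and every $\epsilon>0$, some finite-memory policy is $\epsilon$-optimal for the criterion $E[\liminf_n\bar R_n]$.* Our use of a stationary limit in the proof below follows the approach of Venel and Ziliotto [15].

**THEOREM 3.** *For a continuous variability function $h$ the following are equivalent.*

(i) *$\Gamma_h$ is convex.*

(ii) *$v=\nu$ in every MDP.*

(iii) *$v=\nu$ in every POMDP. Moreover, for every $\epsilon>0$ there is one finite-memory policy that is $\epsilon$-optimal for $\nu(\cdot)$ and for all sufficiently long finite horizons.*

PROOF. Clearly (iii) implies (ii).

*(i) implies (iii).* The function $g=g_h$ is convex, because it is $\Gamma_h$ composed with a linear map. For $P\in\mathscr P(\mathscr S)$, let $f(P)$ be the supremum of $\nu(\mathbf u)$ over finite-memory policies when the initial law is $P$. Since $f(\pi)\le\nu\le v$, it suffices to prove that $v\le f(\pi)$.

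The function $f$ is Lipschitz, being a supremum of uniformly bounded linear functions. Any first action, followed by a finite-memory policy for each signal, is again a finite-memory policy. The first epoch has no effect on limiting frequencies. With $P_t=\mathscr L(X_t\mid H_t)$, it follows by induction that under every policy

$$
Ef(P_t)\le f(\pi)\qquad\text{for all } t. \tag{14}
$$

We next claim that if $Z_n$ converges almost surely to some $Z$ under a policy $\sigma$ and initial law $P$, then

$$
E_{P,\sigma}\,g(Z)\le f(P). \tag{15}
$$

Choose finitely many affine functions $\ell_i\le g$ with $\max_i\ell_i\ge g-\epsilon$ on the simplex. Let $I_T$ be the first index that maximizes $\ell_i(Z_T)$. Since $Z_T\to Z$, for large $T$ we have

$$
E_{P,\sigma}\,\ell_{I_T}(Z)\ge E_{P,\sigma}\,g(Z)-2\epsilon .
$$

Fix such a $T$. Enlarge the hidden state so that it records the first $T$ states and actions, and leave the signals unchanged. Give reward zero up to epoch $T$, and reward $\ell_{I_T}(e_t)$ at each later epoch $t$. This is a finite POMDP with additive rewards. By [6] there is a finite-memory policy $\mathbf u$ with

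$$
E_{P,\mathbf u}\Big[\liminf_n\ell_{I_T}(Z_n)\Big]\ge E_{P,\sigma}\,g(Z)-3\epsilon .
$$

Since $g\ge\ell_{I_T}$, this proves (15).

Let $\Sigma$ be the compact space of deterministic policies, regarded as maps from finite signal sequences to actions. Choose $\sigma^n\in\Sigma$ optimal for horizon $n$. Under $\sigma^n$, let $\lambda_n$ be the joint law of $P_t$ and the continuation policy at an epoch $t$ drawn uniformly from $\{1,\dots,n\}$. Pass to a subsequence along which $\lambda_n$ converges weakly to a measure $\lambda$ on $\mathscr P(\mathscr S)\times\Sigma$. By (14), $\int f\,d\lambda\le f(\pi)$.

Let $\mathbb P_{P,\sigma}$ be the law of the sequence $(X_t,A_t,O_t)_{t\ge1}$. Its cylinder probabilities are continuous in $(P,\sigma)$. The measure $\int\mathbb P_{P,\sigma}\,d\lambda_n$ is the average of the first $n$ shifts of $\mathbb P_{\pi,\sigma^n}$. Its limit

$$
\mathbb Q=\int\mathbb P_{P,\sigma}\,d\lambda
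$$

is therefore stationary. By Birkhoff's theorem, the frequencies converge $\mathbb Q$-almost surely to some $Z$. Hence they converge $\mathbb P_{P,\sigma}$-almost surely for $\lambda$-almost every $(P,\sigma)$. By (15),

$$
E_{\mathbb Q}\,g(Z)\le\int f\,d\lambda\le f(\pi).
$$

Finally, fix $L$. The average over $t\le n$ of the block frequencies $L^{-1}(e_t+\dots+e_{t+L-1})$ is within $2L/n$ of $Z_n$. Convexity and uniform continuity of $g$ give

$$
v_n(g)\le\int E_{P,\sigma}\,g(Z_L)\,d\lambda_n+o(1).
$$

Let $n\to\infty$ along the subsequence, and then let $L\to\infty$. We obtain $v\le E_{\mathbb Q}\,g(Z)\le f(\pi)$.

*(ii) implies (i).* Let $F:[0,1]\to\mathbb R$ be the restriction of $\Gamma_h$ to a line segment. It is continuous, so it suffices to show that it is midpoint convex. By (ii) and Example 1, for all $x,y,z,q\in[0,1]$,

$$
qF\Big(\frac{x+y}2\Big)+(1-q)F\Big(\frac{x+z}2\Big)\le\max\{F(x),\ qF(y)+(1-q)F(z)\}. \tag{16}
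$$

With $q=1$, this shows that the sublevel sets of $F$ are intervals. Thus $F$ is first nonincreasing and then nondecreasing, and it is differentiable almost everywhere.

Suppose that $F((x+y)/2)>(F(x)+F(y))/2$ for some $x,y$. By (16) we have $F(x)\ne F(y)$, say $F(x)<F(y)$. If $x$ minimizes $F$, move it toward $y$ as far as the last minimizer. This does not decrease $F((x+y)/2)$. After a further small move we may assume, keeping both strict inequalities, that $F(x)>\min F$ and that $F$ is differentiable at $x$. Then

$$
b=\frac{F((x+y)/2)-F(x)}{F(y)-F(x)}>\frac12 .
$$

For any $z$ with $F(z)<F(x)$, choose $q\in(0,1)$ so that $qF(y)+(1-q)F(z)=F(x)$. Then (16) gives

$$
F(x)-F\Big(\frac{x+z}2\Big)\ge b\,\big(F(x)-F(z)\big).
$$

Apply this repeatedly to $z_i=x+2^{-i}(z-x)$. The absolute difference quotients of $F$ between $x$ and $z_i$ grow at least as fast as $(2b)^i$. This contradicts differentiability at $x$. □

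For $h(x,y)=x-\lambda(x-y)^2$ with $\lambda>0$ we have

$$
\Gamma_h(\mu)=\int(x-\lambda x^2)\,d\mu+\lambda\bar\mu^2,
$$

which is convex. Theorem 3 thus gives a counterpart, under partial observation, of the pure policy theorem of [2]. It also shows that the optimal pure policy of [2] is asymptotically optimal for long finite horizons.

Without convexity, finite-memory policies can be far from optimal for $\nu(\cdot)$.

**EXAMPLE 2.** Let $h(x,y)=(x-y)^2$, and let there be only one signal. There are two rooms, with rewards 0 and 2, and an absorbing trap with reward 0. The door between the rooms is locked initially and after each crossing. Each epoch of waiting unlocks a locked door with probability $1/2$. An attempt to cross a locked door leads to the trap.

A finite-memory policy is eventually periodic. It either stops crossing or is trapped almost surely, so $\nu(\mathbf u)=0$. Now wait $K+i$ epochs before the $i$th crossing. With probability at least $1-2^{-K}$ the trap is avoided and each room has limiting frequency $1/2$. Hence $\nu=1$. □

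## 7. Conclusion

Every continuous variability criterion has a limit value in finite POMDPs and in finite stochastic games. The limit is obtained from additive limit values through the recursion (6)–(7). For a single decision maker, it agrees in all models with the optimal expected time-average variability exactly when $\Gamma_h$ is convex. One finite-memory policy is then nearly optimal for all long horizons.

The following questions are not settled here.

1. Does an analogue of Theorem 1 hold when the players have private information? Our comparison uses the fact that posteriors do not depend on the policies.
2. In a stochastic game, does the max-min value of $g(EZ_n)$ converge? Corollary 1 answers this only for a single decision maker.
3. What is the best rate of convergence for stochastic games? We do not claim that the exponent in Theorem 1 is sharp.
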